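# A Short Proof of the Single-Phase Theorem for Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Gould on the Big-M method for nonconvex quadratic programming. If the original problem is feasible and the penalty parameter is large enough, a local solution of the penalized problem yields a local solution of the original one, provided that either the original feasible region is bounded or the penalized solution satisfies a second-order condition. Both cases follow from one inequality, without Lagrange multipliers, duality or error bounds. An appendix gives a short proof of Gould's result that the least-index rules make the active-set method finite.

## 1. Introduction

This paper concerns the quadratic program

$$\text{minimize}\quad Q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\quad l\le x\le u,\tag{1.1}$$

where $A$ is $m$ by $n$, $H$ is symmetric but may be indefinite, and the components of $l$ and $u$ may be infinite. To avoid a separate search for a feasible point, Gould (1991) introduces artificial variables $y\in\mathbb R^m$ and a parameter $\rho\ge0$, and solves

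$$\text{minimize}\quad Q(x)+\rho e^Ty\tag{1.2a}$$

$$\text{subject to}\quad Ax+Dy=b,\quad l\le x\le u,\quad 0\le y\le e.\tag{1.2b}$$

Here $e$ is a vector of ones. The $m$ by $m$ matrix $D$ is chosen in practice to make a starting point feasible, but for us it is arbitrary.

As (1.2) need not be convex, it might have local solutions with $y\ne0$ for arbitrarily large $\rho$, even though (1.1) is feasible. Gould's Theorem 4.1 excludes this if the feasible region of (1.1) is bounded, or if the solutions in question satisfy a second-order condition. His proof shows that each active set supplies solutions on an interval of values of $\rho$. On an unbounded interval, it follows the solution and its multipliers through two block linear systems, shows in each of the two cases that the solution does not move, and extracts an optimal dual solution of the phase-1 linear program.

The closest alternative comes from the theory of exact penalty functions. Infeasible stationary points disappear for large $\rho$ when the objective is Lipschitz continuous and the penalty term can be reduced at a uniform rate (see Dolgopolik, 2016, Section 4). For (1.2), such a rate is supplied by the error bound of Hoffman (1952). This route therefore needs Hoffman's theorem, together with a separate bound on the gradient of $Q$ at the solutions. The latter is not among the hypotheses when the feasible region is unbounded.

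Our proof needs neither. Points with the same active bounds have the same feasible directions, so a direction that leads from one solution to a feasible point of (1.1) may be tested at all the others. The resulting inequality, (3.1) below, settles both cases together. The ingredients are familiar: Gould also uses the finite number of active sets, and normalizing an unbounded sequence to obtain a direction of recession is a standard device in the existence theory of quadratic programming (see, for example, Blum & Oettli, 1972). Our contribution is the way in which they are combined.

Section 2 contains definitions and two elementary observations. The theorem is proved in Section 3, and we conclude in Section 4. The appendix, which is independent of the rest, treats the anti-cycling result of Gould's paper.

We write $g(x)=Hx+c$ for the gradient of $Q$, $F$ for the feasible region of (1.1), and $\|\cdot\|$ for the Euclidean norm.

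## 2. Basic observations

Let $(x,y)$ satisfy (1.2b). A direction $(p,q)$ is *feasible* at $(x,y)$ if $(x+\alpha p,y+\alpha q)$ satisfies (1.2b) for all small $\alpha>0$. This happens exactly when $Ap+Dq=0$ and each component of $(p,q)$ is nonnegative if its variable is at its lower bound, and nonpositive if its variable is at its upper bound. Hence *the feasible directions depend only on which bounds are active*. If $(x,y)$ is a local solution to (1.2), differentiating the objective along such a direction gives

$$g(x)^Tp+\rho e^Tq\ge0\quad\text{for every feasible direction }(p,q).\tag{2.1}$$

DEFINITION 2.1 A *working set* $I$ at $(x,y)$ consists of the equations in (1.2b) and some of the bounds active at $(x,y)$. Let the rows of $\hat A$ be the gradients of these constraints, and let

$$G=\begin{bmatrix}H&0\\0&0\end{bmatrix},\qquad K(I)=\begin{bmatrix}G&\hat A^T\\ \hat A&0\end{bmatrix},$$

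so that $G$ is the Hessian of (1.2a). As in Gould (1991), $K(I)$ satisfies the *second-order condition* (SOC) if it is nonsingular with exactly $|I|$ negative eigenvalues.

We need only the following well-known consequence of SOC (see Gould, 1985), whose proof we include for completeness.

LEMMA 2.1 *If $K(I)$ satisfies* SOC, *$w\ne0$ and $\hat Aw=0$, then $w^TGw>0$.*

*Proof.* The vectors $(tw,v)$, with $t\in\mathbb R$ and $v\in\mathbb R^{|I|}$, form a subspace of dimension $|I|+1$, on which the quadratic form of $K(I)$ equals $t^2w^TGw$. By SOC, this form is positive definite on a subspace of codimension $|I|$. The two subspaces share a nonzero vector. □

## 3. The single-phase theorem

THEOREM 3.1 (Gould, 1991, Theorem 4.1) *Suppose that $F$ is nonempty. Then there is a number $\rho^*\ge0$, depending only on the problem data, with the following property. If $\rho>\rho^*$, if $(x,y)$ is a local solution to* (1.2), *and if either*

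(i) *$F$ is bounded, or*

(ii) *$K(I)$ satisfies* SOC *for some working set $I$ at $(x,y)$,*

*then $y=0$ and $x$ is a local solution to* (1.1).

Gould states (ii) for the solutions met by his algorithm, and also assumes that these are bounded. The statement above applies to every such solution, however it is found, and assumes no bound on its size.

*Proof.* Problem (1.1) is the restriction of (1.2) to $y=0$, so it suffices to show that $y=0$. If no $\rho^*$ ensures this, there are positive numbers $\rho_k\to\infty$ and corresponding local solutions $(x^k,y^k)$ with $y^k\neq0$, for each of which (i) or (ii) holds. Passing to a subsequence, we may assume that the same bounds are active at all of these points.

Fix $\bar x\in F$. The direction $(\bar x-x^j,-y^j)$ leads from $(x^j,y^j)$ to the feasible point $(\bar x,0)$. It is therefore feasible at $(x^j,y^j)$, and hence at every $(x^k,y^k)$. By (2.1),

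$$0<\rho_k\,e^Ty^j\le(Hx^k+c)^T(\bar x-x^j)\quad\text{for all }j\text{ and }k.\tag{3.1}$$

Taking $j=1$ shows that $\|x^k\|\to\infty$. Along a further subsequence, $x^k/\|x^k\|$ converges to a unit vector $p$. Taking $j=k$ and dividing by $\|x^k\|^2$ gives, in the limit,

$$p^THp\le0.$$

Now divide (1.2b) by $\|x^k\|$. As the $y^k$ are bounded, we obtain $Ap=0$, with $p_i\ge0$ if $l_i$ is finite and $p_i\le0$ if $u_i$ is finite. Thus $\bar x+\alpha p\in F$ for all $\alpha\ge0$, and (i) fails.

Moreover, if a bound on $x_i$ is active, then $x_i^k$ is independent of $k$, and so $p_i=0$. Thus $w=(p,0)$ satisfies $\hat Aw=0$ for every working set at $(x^k,y^k)$, while $w^TGw=p^THp\le0$. By Lemma 2.1, (ii) fails too. This contradiction proves the theorem. □

Gould's Corollary 4.2 is an immediate consequence.

COROLLARY 3.2 *If $F$ is nonempty and $l$ and $u$ are finite then, for all sufficiently large $\rho$, every local solution to* (1.2) *yields a local solution to* (1.1).

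The argument also gives a version that mentions neither boundedness nor working sets.

COROLLARY 3.3 *If $F$ is nonempty then, for all sufficiently large $\rho$, every strict local solution to* (1.2) *yields a local solution to* (1.1).

*Proof.* Otherwise, construct $p$ as above from a sequence of strict local solutions with $y^k\ne0$; the construction did not use (i) or (ii). Both $(p,0)$ and $(-p,0)$ are feasible at $(x^k,y^k)$, so $g(x^k)^Tp=0$ by (2.1). A step $\alpha(p,0)$ then changes the objective by $\frac12\alpha^2p^THp\le0$, which contradicts strictness. □

Some hypothesis of this kind is needed. Consider minimizing $x_1x_2$ subject to $x_2=1$ and $x\ge0$, and take $D=1$. On (1.2b), the objective (1.2a) equals $\rho+x_2(x_1-\rho)$. So, for every $\rho$, each point with $x_1>\rho$, $x_2=0$ and $y=1$ is a local solution to (1.2).

## 4. Conclusions

Both cases of the single-phase theorem follow from inequality (3.1). Used with $j=1$, it forces infeasible solutions to diverge. Used with $j=k$, it shows that they diverge along a direction of nonpositive curvature. Hypotheses (i) and (ii) each forbid such a direction. The deduction that $y=0$ uses local optimality only through (2.1), so it applies equally to first-order stationary points for which (i) or (ii) holds. The argument does not provide a numerical value for $\rho^*$.

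## References

BLAND, R. G. 1977 New finite pivoting rules for the simplex method. *Mathematics of Operations Research* **2**, 103–107.

BLUM, E., & OETTLI, W. 1972 Direct proof of the existence theorem for quadratic programming. *Operations Research* **20**, 165–167.

CHANG, Y.-Y., & COTTLE, R. W. 1980 Least-index resolution of degeneracy in quadratic programming. *Mathematical Programming* **18**, 127–137.

CHVÁTAL, V. 1983 *Linear Programming.* New York: W. H. Freeman.

CSIZMADIA, A., CSIZMADIA, Z., & ILLÉS, T. 2018 Finiteness of the quadratic primal simplex method when s-monotone index selection rules are applied. *Central European Journal of Operations Research*, doi:10.1007/s10100-018-0523-1.

DOLGOPOLIK, M. V. 2016 A unifying theory of exactness of linear penalty functions. *Optimization* **65**, 1167–1202. Also arXiv:1802.00404.

FLETCHER, R. 1971 A general quadratic programming algorithm. *Journal of the Institute of Mathematics and its Applications* **7**, 76–91.

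GOULD, N. I. M. 1985 On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. *Mathematical Programming* **32**, 90–99.

GOULD, N. I. M. 1991 An algorithm for large-scale quadratic programming. *IMA Journal of Numerical Analysis* **11**, 299–324.

HOFFMAN, A. J. 1952 On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49**, 263–265.

## Appendix

Gould (1991) also proves that the least-index rules of Bland (1977) make the method of Fletcher (1971) finite. Following Chang & Cottle (1980) and Chvátal (1983), he compares two quadratic dictionaries, which requires a lemma on the inverses of the matrices $K(I)$. We show that Bland's original sign argument suffices, because during a cycle the point, and hence the gradient, is fixed. For convex problems, a related transfer of finiteness from the linear to the quadratic simplex method is given by Csizmadia, Csizmadia, & Illés (2018).

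Consider minimizing $Q(x)$ subject to finitely many numbered constraints, $a_i^Tx=b_i$ for $i\in E$ and $a_i^Tx\ge b_i$ for $i\notin E$. The method maintains a feasible point $x$ and a set $I\supseteq E$ of active constraints with linearly independent gradients. Let EP($I$) be the problem of minimizing $Q$ subject only to $a_i^Tx=b_i$, $i\in I$. An iteration of Gould's framework, under the least-index rules, is as follows.

1. If $x$ does not solve EP($I$), set $J=I$. Otherwise, find the multipliers for which
$$g(x)=-\sum_{i\in I}\lambda_ia_i.\tag{A.1}$$
Stop if $\lambda_i\le0$ for all $i\in I\setminus E$. If not, obtain $J$ by *deleting* from $I$ the least $v\in I\setminus E$ with $\lambda_v>0$.

2. Find $p$, with $a_i^Tp=0$ for all $i\in J$, such that either (a) $x+p$ solves EP($J$), or (b) $Q(x+\alpha p)$ is strictly decreasing for $\alpha\ge0$.

3. In case (a), if $x+p$ is feasible, replace $(x,I)$ by $(x+p,J)$. In case (b), if the whole ray is feasible, stop. Otherwise, take the largest feasible step along $p$, and obtain the new $I$ by *adding* to $J$ the least $i$ which is active at the new point and has $a_i^Tp<0$.

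Fletcher's method is a particular way of computing $p$. Note that $x$ never solves EP($J$) in Step 2: after a deletion, this follows from $\lambda_v\ne0$ and linear independence. So in case (a), $Q(x+\alpha p)$ is strictly decreasing for $0\le\alpha\le1$. In both cases, therefore, $p\ne0$, $Q$ decreases strictly whenever $x$ moves, and

$$g(x)^Tp\le0.\tag{A.2}$$

THEOREM A.1 *For any symmetric $H$, the method of Steps 1–3 stops after finitely many iterations.*

*Proof.* Suppose not. An iteration without a deletion either enlarges $I$ or ends at a solution of EP($I$), so deletions occur infinitely often. At each deletion, $Q(x)$ is the optimal value of one of finitely many problems EP($I$). Hence $x$ is eventually constant.

Call a constraint *fickle*, as Chvátal does, if it is added and deleted infinitely often. Discard finitely many iterations, so that $x$ is constant and only fickle constraints are added or deleted. Every fickle constraint is then an inequality active at $x$.

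Let $w$ be the largest fickle index. Take the direction $p$ from an iteration that adds $w$, and take $I$ and $\lambda$ from an iteration that deletes $w$. There are three possibilities for $i\in I$.

- If $i$ is not fickle, it belongs to every set $J$, so $a_i^Tp=0$.
- If $i$ is fickle and $i<w$, the rule for deleting gives $\lambda_i\le0$ and the rule for adding gives $a_i^Tp\ge0$.
- If $i=w$, then $\lambda_w>0$ and $a_w^Tp<0$.

By (A.1), $g(x)^Tp=-\sum_{i\in I}\lambda_i\,a_i^Tp>0$, which contradicts (A.2). □
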